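# DISTRIBUTIONS WITH THE SAME ENTROPIC PENALTY PATHS

Claude

*Autonomous unpublished manuscript*

**Key Words**

Stochastic Programming, Entropic Penalty, Cramér Transform, Elliptical Distributions, Convolution Powers, Mean-Variance Approximation, Meromorphic Functions.

## ABSTRACT

The entropic penalty solution of a program with a random right-hand side depends on a distribution and on a penalty parameter. We ask when a change of the distribution can be undone by retuning the parameter. The question is answered for two or more constraints, and for nondegenerate distributions whose cumulant functions are finite near the origin and have gradients meromorphic on the whole complex space. This covers distributions with everywhere finite moment generating functions, and independent Gamma variates. If retuning succeeds for a set of linear test problems of positive measure, then either one distribution is a rescaled convolution power of the other, or both are elliptical with the same mean and proportional covariances. Conversely, in these cases retuning succeeds for every convex program, at all solutions of sufficiently small penalty. Within this class, therefore, the unlabelled level sets of the Cramér transform determine a non-elliptical distribution up to rescaled convolution powers. An example in the plane shows that exponential tails alone do not suffice.

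## INTRODUCTION

Consider a program with $m$ constraints and a random right-hand side $b$,

$$\text{(SP-RHS)}\qquad \inf\{g_0(x): g(x)\le b\}.$$

Ben-Tal [4] proposed to replace it by

$$\text{(DP)}\qquad \inf\{g_0(x)+pP_E(x)\}.$$

Here $p>0$, and the *entropic penalty* $P_E(x)$ measures the relative entropy needed to make $x$ feasible in the mean. We use its dual form,

$$P_E(x)=\sup_{y\ge0}\{y^Tg(x)-\psi(y)\},\qquad \psi(y)=\log Ee^{y^Tb}.$$

The model does not prescribe $p$. What a distribution supplies to the decision-maker is therefore a *path* of solutions, from which one is picked by tuning $p$. This suggests the question studied here: *which distributions supply the same paths?* Since $1/p$ is the risk indicator in the expected utility dual of [4], one is asking whether beliefs can be traded against attitude to risk.

Two cases are easy to find. If $b$ is replaced by the average of $c$ independent copies, then $P_E$ is multiplied by $c$, and $p$ absorbs the change. If $b$ is elliptical, then $P_E$ is a monotone function of the mean-variance approximation $\hat P_E$ of [4, Chap. 5]. Our main result is that, for a wide class of distributions, there are no other cases.

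This class of *admissible* distributions is defined in Chap. 1. It contains every nondegenerate distribution with an everywhere finite moment generating function, and the Normal, Poisson and Gamma examples of [4]. In Chap. 2 the question is reduced to the equation

$$\psi_2^*=h\circ\psi_1^*$$

between the conjugates of two cumulant functions (their Cramér transforms), with $h$ unknown.

In Chap. 3 we let the penalty parameter be complex. For an admissible, non-elliptical distribution in the plane, a generic complex path turns out to be traversed only once. Two parametrizations of such a path can then differ only by a Möbius transformation. This leads in Chap. 4 to the classification:

*For $m\ge2$, two admissible distributions have the same paths at small penalties if and only if either $\psi_2(y)=c\psi_1(y/c)$ for some $c>0$, or both are elliptical with the same mean and proportional covariances. In every other case retuning fails for almost every linear test problem.*

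In Chap. 5 we show that admissibility cannot be weakened to finiteness of $\psi$ near the origin.

The entropic penalty was extended to other divergences in [5]. The function $\psi^*$ is also used as a regularizer in inverse problems [16], and the support functions of its level sets are entropic values-at-risk [1]. It is classical that the *values* of $\psi^*$ determine the distribution. Uniqueness theorems for other families of convex regions are given in [10] and [12], and a negative result in [13]. In those works the level of each region is known, whereas here it is not.

Two special cases of our question have classical counterparts. When both distributions have independent components, the answer follows from the uniqueness of additive representations, as in Debreu [8]. When one is Normal, it parallels Chamberlain's theorem on mean-variance utility [6]. Liu [11] treats a different compensation question, concerning one prior and two noise levels. We know of no earlier treatment of general dependent pairs.

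## CHAPTER 1 - THE RETUNING PROBLEM

All random vectors $b\in R^m$ below are nondegenerate, i.e. not concentrated on a hyperplane, and have $\psi$ finite near $0$. We denote the mean by $\mu$ and the covariance matrix by $V$. The vector is *elliptical* if the law of $V^{-1/2}(b-\mu)$ is orthogonally invariant. Put

$$J(y)=y^T\nabla\psi(y)-\psi(y)=\psi^*(\nabla\psi(y)).$$

Note that

$$J(t\theta)=t^2\frac{d}{dt}\frac{\psi(t\theta)}{t}.\tag{1}$$

Hence, if $\mu=0$ and $V$ is a multiple of $I$, then $b$ is elliptical if and only if $J$ is radial near $0$.

We have $P_E(x)=\Pi(g(x))$, where, by [15, Theorem 16.4] (compare [4, Proposition 7]),

$$\Pi(u)=\sup_{y\ge0}\{y^Tu-\psi(y)\}=\min_{u'\ge u}\psi^*(u').\tag{2}$$

A program is called *convex* if $g_0,g_1,\dots,g_m$ are finite convex functions on $R^n$. Then $P_E$ is convex, since $\Pi$ is convex and nondecreasing.

We call $b$ *admissible* if, near the origin,

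$$\nabla\psi=G/G_0,$$

where $G:\mathbb C^m\to\mathbb C^m$ and $G_0:\mathbb C^m\to\mathbb C$ are entire and $G_0(0)\ne0$. If $\psi$ is finite everywhere, one can take $G_0=e^\psi$. For independent Gamma variates $\nabla\psi$ is rational. Admissibility is preserved by independent sums and by surjective affine maps.

We keep the symbol $\nabla\psi$ for the meromorphic extension, and put

$$u_\theta(t)=\nabla\psi(t\theta),\qquad 0\ne\theta\in R^m,\quad t\in\mathbb C.$$

**Lemma 1:** Let $b$ be admissible.

(a) For $t\ge0$, $\psi(t\theta)$ is finite up to the first positive pole of $\theta^Tu_\theta(t)$, and tends to $\infty$ there. If there is no such pole, it is finite for all $t\ge0$.

(b) The set $\operatorname{dom}\psi$ is open. The gradient $\nabla\psi$ is an analytic diffeomorphism of it onto the interior $K$ of the convex hull of the support, with inverse $\nabla\psi^*$.

**Proof:** Let $t_0=\sup\{t:\psi(t\theta)<\infty\}$. By analyticity, the derivative of $\psi(t\theta)$ equals $\theta^Tu_\theta(t)$ on $[0,t_0)$. A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point [18, Chap. II, Theorem 5b]. So if $t_0<\infty$, it is a pole of $\theta^Tu_\theta$. This derivative is increasing, hence $\psi(t\theta)\to\infty$, and $\psi(t_0\theta)=\infty$ by convexity.

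This proves (a), and shows that the convex set $\operatorname{dom}\psi$ contains none of its boundary points. The rest of (b) is the mean value parametrization of an exponential family with open domain [2, Theorems 8.2 and 9.2]. □

For $\theta>0$ (componentwise) consider the *test problem*

$$(T_\theta)\qquad \inf\{-\theta^Tx: x\le b\}.$$

A point $x$ solves the corresponding (DP) if and only if $\theta/p\in\partial\Pi(x)$. For admissible $b$ this means, by conjugacy, that

$$\theta/p\in\operatorname{dom}\psi,\qquad x=\nabla\psi(\theta/p)=u_\theta(1/p).\tag{3}$$

Thus $u_\theta$ is the complex extension of the solution path of $(T_\theta)$.

Now let $b^1,b^2$ be two random vectors, and index the associated objects accordingly. We consider three properties.

**(A)** There is $\varepsilon>0$ such that, for every convex program and every $p>0$, each solution $x$ of (DP) for $(b^1,p)$ with $\Pi_1(g(x))<\varepsilon$ also solves (DP) for $(b^2,p')$, for some $p'>0$.

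**(B)** For some $p>0$ and all $\theta>0$ in a set of positive Lebesgue measure, the (DP) of $(T_\theta)$ has a common solution for $(b^1,p)$ and $(b^2,p')$, where $p'>0$ may depend on $\theta$.

**(C)** The vectors have the same mean $\mu$, and $\psi_2^*=h\circ\psi_1^*$ near $\mu$ for some function $h$.

## CHAPTER 2 - RETUNING AND LEVEL SETS

In this Chapter we show that the three properties are equivalent for admissible vectors with $m\ge2$. The implication (A) ⇒ (B) follows from (3), by taking $\theta$ small.

**Proposition 1:** Let (C) hold. Then $h$ is analytic at $0$, $h(0)=0$, $h'(0)>0$ and $V_1=h'(0)V_2$. For small $y$, with $c(y)=h'(J_1(y))$,

$$\nabla\psi_2(c(y)y)=\nabla\psi_1(y),\qquad J_2(c(y)y)=h(J_1(y)).\tag{4}$$

**Proof:** On a line through $\mu$ there is a local analytic coordinate $\rho$ with $\psi_1^*=\rho^2$. Then $h(\rho^2)$ is analytic and even in $\rho$, so $h$ is analytic at $0$. Comparing Hessians at $\mu$ gives $V_2^{-1}=h'(0)V_1^{-1}$. At $u=\nabla\psi_1(y)$ we have $\nabla\psi_2^*(u)=c(y)y$, which yields (4). □

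**Proposition 2:** (C) implies (A), with $p'=p/h'(\Pi_1(g(x)))$.

**Proof:** The sublevel sets of $\psi_j^*$ shrink to $\mu$. So for small $\varepsilon$ we have $h'>0$ on $[0,\varepsilon)$, the set $\{\psi_1^*<\varepsilon\}$ is open, and

$$\{\psi_1^*\le r\}=\{\psi_2^*\le h(r)\},\qquad 0\le r<\varepsilon .$$

By (2), $\{\Pi_j\le r\}=\{\psi_j^*\le r\}-R^m_+$. Hence $\Pi_2=h\circ\Pi_1$ on the open set $\{\Pi_1<\varepsilon\}$. With the stated $p'$, the convex functions $g_0+p\,\Pi_1\circ g$ and $g_0+p'\,\Pi_2\circ g$ have the same directional derivatives at $x$. If $x$ minimizes the first, it therefore minimizes the second. □

**Proposition 3:** For admissible vectors and $m\ge2$, (B) implies (C).

**Proof:** By (3), the gradients $\nabla\psi_1^*$ and $\nabla\psi_2^*$ are linearly dependent on a set of positive measure in the open convex set $K=K_1\cap K_2$. By analyticity they are dependent throughout $K$.

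We first show that $K$ contains one of the means. Take $y\neq0$ and $c>0$ with $x^0=\nabla\psi_1(y)=\nabla\psi_2(cy)$. Along the curve $t\mapsto\nabla\psi_j(ty)$, $ty\in\operatorname{dom}\psi_j$, the quantity $\ell=y^T\nabla\psi_j(ty)$ has positive derivative. The curve thus has an analytic parametrization $X_j(\ell)$, on an open interval containing $[y^T\mu_j,\,y^Tx^0]$.

Dependence of the gradients gives $X_1=X_2$ near $\ell=y^Tx^0$, and hence on the intersection of the two intervals. Taking $\ell=\max_j y^T\mu_j$, we see that one of the means, say $\mu_1$, lies in $K$.

If $\nabla\psi_2^*(\mu_1)\ne0$, the values of $\nabla\psi_1^*$ near $\mu_1$ lie in a narrow double cone. But these values cover a neighborhood of $0$, and $m\ge2$. So $\nabla\psi_2^*(\mu_1)=0$, i.e. $\mu_1=\mu_2$.

For small $r>0$ the set $\{\psi_1^*=r\}$ is the smooth, connected boundary of a convex body. The tangential derivatives of $\psi_2^*$ vanish on it, so $\psi_2^*$ is constant there. □

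## CHAPTER 3 - PATHS WITH A COMPLEX PENALTY PARAMETER

In this Chapter $m=2$. We begin with a classical construction, Weierstrass's analytic configuration [17, §§2-3]. For related factorizations of entire functions see [9].

Let $u$ be a nonconstant pair of meromorphic functions on $\mathbb C$. Near each point, $u$ factors through a locally one-to-one pair of meromorphic germs. This pair is unique up to a change of parameter, and is called a *branch*. The branches obtained from one of them by analytic continuation form a connected Riemann surface $S$, and

$$u=\gamma\circ\varphi,\tag{5}$$

where $\varphi:\mathbb C\to S$ is holomorphic and assigns to $t$ its branch, and $\gamma$ is a pair of meromorphic functions on $S$. Curves with a common branch have the same $S$.

Distinct branches meet only in isolated points. Therefore the pairs $(t,t')$ with $u(t)=u(t')$ and $\varphi(t)\ne\varphi(t')$ form a countable set.

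By the uniformization theorem and Liouville's theorem, $S$ is the sphere, the plane, the punctured plane or a torus. We regard the plane and the punctured plane as subsets of the sphere. By Picard's theorem, either $\varphi$ is a rational function, or all but at most two of its fibres are infinite.

We call $u$ *simple* if $u(t)=u(t')$ for only countably many pairs $t\ne t'$. Since $\varphi$ is an open map, this means that $\varphi$ is one-to-one, and so a Möbius transformation.

**Theorem 1:** Let $b\in R^2$ be admissible and not elliptical. Then $u_\theta$ is simple for all $\theta$ outside countably many lines through the origin.

The proof occupies the rest of the Chapter. By an affine change we take $\mu=0$ and $V=I$. Put $\theta_\alpha=(\cos\alpha,\sin\alpha)$. For real $\alpha$, let $\varphi_\alpha$ be the map in (5) belonging to $u_{\theta_\alpha}$.

Since $2J(t\theta_\alpha)=t^2+O(t^3)$, the equation

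$$J(\tau\theta_\alpha)=\rho^2/2\tag{6}$$

has a solution

$$\tau=\tau_\alpha(\rho)=\rho+a(\alpha)\rho^2+\cdots,$$

holomorphic for $|\rho|<\delta$, $|\operatorname{Im}\alpha|<1$, and one-to-one in $\rho$. We take $\delta$ so small that all the points $y(\rho,\alpha)=\tau_\alpha(\rho)\theta_\alpha$ lie in a ball about $0$ where $\psi$ is holomorphic and $\nabla\psi$ is one-to-one. Clearly

$$y(-\rho,\alpha+\pi)=y(\rho,\alpha),\qquad a(\alpha+\pi)=-a(\alpha).\tag{7}$$

By (1) and continuity, the assumption that $b$ is not elliptical gives:

$$\tau_\alpha\ \text{ is not the same function for all }\alpha\text{ in a dense subset of }R.\tag{8}$$

For $0<|\rho|<\delta$ consider the fibre through $\tau_\alpha(\rho)$, rescaled:

$$C_\alpha(\rho)=\{c\in\mathbb C:\ \varphi_\alpha(c\,\tau_\alpha(\rho))=\varphi_\alpha(\tau_\alpha(\rho))\}.$$

The next lemma says that this set does not depend on the direction. Its proof uses the fact that the paths come from a gradient.

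**Lemma 2:** There is a countable set $\mathcal E\subset R$ such that, for any real $\alpha,\beta\notin\mathcal E$,

$$C_\alpha(\rho)=C_\beta(\rho)=C_\beta(-\rho)$$

for all but countably many $\rho$.

**Proof:** Every divisor on $\mathbb C^2$ is the divisor of an entire function. We may therefore cancel common factors and assume that $G$ and $G_0$ have only isolated common zeros. These lie on the lines $\mathbb C\theta_\alpha$ for only countably many $\alpha$.

In the manifold $\{0<|\rho|<\delta\}\times\{|\operatorname{Im}\alpha|<1\}\times\mathbb C$ consider the analytic set

$$Z=\{(\rho,\alpha,c):\ G(cy)=G_0(cy)\nabla\psi(y)\},\qquad y=y(\rho,\alpha).$$

Its section $Z(\rho,\alpha)\subset\mathbb C$ does not contain $0$, and so is discrete. Hence $Z$ is a countable union of irreducible components of dimension at most two (see [7] for the facts used about analytic sets).

Let $W$ be a component of dimension two. Its projection to $(\rho,\alpha)$ has discrete fibres, so an open piece of $W$ is a graph $c=c(\rho,\alpha)$. After shrinking this piece we have $G_0(cy)\ne0$ on it, and thus $\nabla\psi(cy)=\nabla\psi(y)$. The form $\nabla\psi(y)^Tdy$ is closed wherever it is holomorphic. So is its pull-back by $cy$, which on our piece equals

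$$\nabla\psi(y)^Td(cy)=d\big(c\,\psi(y)\big)+J(y)\,dc .$$

Therefore $dJ\wedge dc=0$. By (6) this says that $\partial c/\partial\alpha=0$.

It follows that $W$ shares an open piece with each of its small real translates in $\alpha$. By irreducibility it coincides with them. So $W$ is invariant under all real translations in $\alpha$.

Let $\mathcal E$ consist of the real $\alpha_0$ such that $\mathbb C\theta_{\alpha_0}$ contains a common zero of $G,G_0$, or some component of $Z$ lies in $\{\alpha=\alpha_0\}$, together with their translates by multiples of $\pi$. This set is countable.

For $\alpha_0\notin\mathcal E$, the components of dimension less than two meet $\{\alpha=\alpha_0\}$ in a countable set. Hence for $\alpha,\beta\notin\mathcal E$ and all but countably many $\rho$,

$$Z(\rho,\alpha)=Z(\rho,\beta)=Z(\rho,\beta+\pi)=Z(-\rho,\beta),$$

the last equality by (7). Finally, for $\alpha\notin\mathcal E$ the section $Z(\rho,\alpha)$ is the set of $c$ with $u_{\theta_\alpha}(c\tau_\alpha)=u_{\theta_\alpha}(\tau_\alpha)$. This equals $C_\alpha(\rho)$ for all but countably many $\rho$. □

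Real numbers outside $\mathcal E$ will be called *generic*. The following lemma is a form of Frostman's averaging principle in value distribution theory (see [14]).

**Lemma 3:** Let $\varphi$ be a nonconstant holomorphic map of $\mathbb C$ into a compact Riemann surface, and put

$$N(R,s)=\sum_{\varphi(t)=s}\log^+(R/|t|).$$

Let $\nu_1,\nu_2$ be probability measures with bounded densities on compact smooth arcs not containing $\varphi(0)$. Then $\int N(R,s)\,d(\nu_1-\nu_2)(s)$ is bounded in $R$.

**Proof:** Since $\nu_1-\nu_2$ has total mass zero, the equation $\Delta H=2\pi(\nu_1-\nu_2)$ has a solution on the surface. Locally $H$ is a harmonic function plus logarithmic potentials of bounded densities on arcs. So $H$ is continuous, and bounded. By Jensen's formula for $H\circ\varphi$, the integral equals the mean of $H\circ\varphi$ on $|t|=R$, minus $H(\varphi(0))$. □

**Lemma 4:** For generic $\beta$, the map $\varphi_\beta$ is rational.

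**Proof:** Suppose not. By (8) there is a generic $\alpha$ for which $\lambda=\tau_\alpha/\tau_\beta$ is nonconstant. Choose compact smooth arcs $\Gamma_1,\Gamma_2$ in $\{0<|\rho|<\delta\}$ on which $|\lambda|$ takes constant values $l_1<l_2$.

Let $N_\alpha^k(R)$ be the average over $\rho\in\Gamma_k$, with respect to arc length, of the counting function of $\varphi_\alpha$ at $s=\varphi_\alpha(\tau_\alpha(\rho))$. Define $N_\beta^k$ in the same way. The maps $\rho\mapsto s$ are holomorphic and one-to-one, so Lemma 3 gives

$$N_\alpha^1-N_\alpha^2=O(1),\qquad N_\beta^1-N_\beta^2=O(1).$$

By Lemma 2, for almost every $\rho\in\Gamma_k$ the fibre of $\varphi_\alpha$ is $\lambda(\rho)$ times the fibre of $\varphi_\beta$. Hence $N_\alpha^k(R)=N_\beta^k(R/l_k)$, and consequently

$$N_\beta^1(R/l_1)-N_\beta^1(R/l_2)=O(1).$$

The left side is at least $\log(l_2/l_1)$ times the average number of points of the fibre in $|t|\le R/l_2$. Almost all these fibres are infinite, so this average tends to $\infty$, a contradiction. □

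**Proof of Theorem 1:** By Lemmas 2 and 4, the maps $\varphi_\alpha$ with $\alpha$ generic are rational, of a common degree $d$. We assume $d\ge2$ and derive a contradiction. Throughout, $\alpha$ is generic.

*Step 1: the coefficients of $\varphi_\alpha$.* Since $u_{\theta_\alpha}'(0)\ne0$, the origin is not a critical point of $\varphi_\alpha$. By a Möbius change of coordinate on the sphere we arrange that

$$\varphi_\alpha(t)=\frac{tA(t)}{B(t)},\qquad A=1+\sum_{n\ge1}A_nt^n,\quad B=1+\sum_{n\ge1}B_{n+1}t^{n+1}.$$

Here $A,B$ are coprime polynomials depending on $\alpha$. Put $\tau=\tau_\alpha(\rho)$ and $z=\varphi_\alpha(\tau)$. For all but countably many $\rho$, the set $C_\alpha(\rho)$ consists of the $d$ simple roots of

$$c\mapsto B(c\tau)-c\tau A(c\tau)/z .$$

This polynomial has constant term $1$. By Lemma 2, its coefficients are even functions of $\rho$, independent of $\alpha$. The coefficient of $c$ is $-f$, and that of $c^{n+1}$ is $-f^{n+1}w_n$, where

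$$f=\tau/z,\qquad w_n=z^n(A_n-B_{n+1}z).$$

So $f$ and the $w_n$ are even in $\rho$ and independent of $\alpha$. In particular $f=1+O(\rho^2)$. Writing $a=a(\alpha)$, we get $z=\rho+a\rho^2+\cdots$ and

$$w_n=A_n\rho^n+(naA_n-B_{n+1})\rho^{n+1}+\cdots.\tag{9}$$

Thus $A_n$ is independent of $\alpha$. On the other hand, by (8), the function $z=\tau/f$ does depend on $\alpha$.

If $A_n=0$, then $B_{n+1}$ is independent of $\alpha$ by (9). It must vanish, for otherwise $w_n=-B_{n+1}z^{n+1}$ would make $z$ independent of $\alpha$. Since $d\ge2$, some $A_n$ with $n\ge1$ is therefore nonzero.

Fix any such $n$. Evenness in (9) shows that $n$ is even and $B_{n+1}=naA_n$. Hence

$$w:=w_n/A_n=z^n(1-naz)\tag{10}$$

is a function of $\rho$ alone. If $a(\alpha)\equiv0$, then $z$ is again independent of $\alpha$. So $a\not\equiv0$. By (7) and continuity, the values of $a$ at generic $\alpha$ include all but countably many points of an interval about $0$.

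*Step 2: $n=2$.* From now on let $a\ne0$. Put

$$v_\alpha(t)=\theta_\alpha^Tu_{\theta_\alpha}(t),$$

which is the derivative of $\psi(t\theta_\alpha)$. The polynomial $B$ is nonconstant and has no linear term, so no polynomial $B+\sigma tA$ with $\sigma\in\mathbb C$ is constant. Hence $\varphi_\alpha$ maps $\mathbb C$ onto the sphere. By (5), $v_\alpha=Q_\alpha\circ\varphi_\alpha$ with $Q_\alpha$ rational.

Differentiating (6) gives $\rho\,d\rho=\tau\,dv_\alpha(\tau)=fzQ_\alpha'(z)\,dz$. Therefore

$$M:=\frac{zQ_\alpha'(z)}{dw/dz}=\frac{\rho}{f(\rho)\,w'(\rho)}\tag{11}$$

is also a function of $\rho$ alone. Both $w$ and $M$ are rational in $z$. So the arc $(w(\rho),M(\rho))$ lies on an irreducible algebraic curve, the same for all $\alpha$. This curve defines an algebraic function $M(w)$.

With $\zeta=1/z$, equation (10) reads $\zeta=na+w\zeta^{n+1}$. By Lagrange's formula it has the solution

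$$\zeta_a(w)=\sum_{j\ge0}k_j\,(na)^{nj+1}w^j,\qquad k_j=\frac1{nj+1}\binom{(n+1)j}{j}>0 .$$

This solution is holomorphic and nonzero on a disc whose radius tends to $\infty$ as $a\to0$. For small $a$ the disc contains all finite branch points of $M(w)$. Substituting $z=1/\zeta_a(w)$ in (11) gives a single-valued branch of $M$ on the disc. The monodromy of an irreducible algebraic function is transitive, and is generated by loops in such a disc. So $M$ is a rational function of $w$.

As $\rho\to0$, (10) and (11) give $w\sim\rho^n$ and $wM\sim\rho^2/n$. Hence $n$ divides $2$, and so $n=2$. This applies to every $n\ge1$ with $A_n\neq0$, and we conclude that

$$\varphi_\alpha(t)=\frac{t+A_2t^3}{1+2aA_2t^3},\qquad A_2\ne0.\tag{12}$$

*Step 3: $M$ is a polynomial.* Fix $w_0\in\mathbb C$. For small $a$, (11) shows that $M(w)\zeta_a(w)$ is the derivative of $Q_\alpha(1/\zeta_a(w))$, which is meromorphic near $w_0$. Its residue therefore vanishes:

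$$\sum_{j\ge0}k_j(2a)^{2j+1}\operatorname{Res}_{w_0}\big(w^jM(w)\big)=0 .$$

This holds for uncountably many small $a$. So all the residues in the sum vanish, and $w_0$ is not a pole of $M$.

*Step 4: the contradiction.* By (11),

$$Q_\alpha'(z)=(2-6az)\,M(z^2-2az^3).$$

So $Q_\alpha$ is a polynomial of degree at least two. By (12), the poles of $v_\alpha$ in $\mathbb C$ are exactly the three roots of $1+2aA_2t^3$, and they are multiple poles.

These roots form an equilateral triangle centered at $0$. At most one of them is real, and each of the half-planes $\operatorname{Re}t>0$, $\operatorname{Re}t<0$ contains one. So one of the half-planes contains a pole but no real pole. By Lemma 1(a), applied to $\theta_\alpha$ or $-\theta_\alpha$, the function $Ee^{t\theta_\alpha^Tb}$ is holomorphic in that half-plane. Its logarithmic derivative $v_\alpha$ can then have only simple poles there, a contradiction.

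Thus $d=1$, and $u_{\theta_\alpha}$ is simple for every generic $\alpha$. □

## CHAPTER 4 - THE CLASSIFICATION

We can now answer the question of the Introduction.

**Theorem 2:** Let $m\ge2$ and let $b^1,b^2$ be admissible. Then (A), (B) and (C) are equivalent. They hold if and only if at least one of the following holds:

(i) $\psi_2(y)=c\,\psi_1(y/c)$ for some $c>0$ and all $y\in R^m$;

(ii) $b^1$ and $b^2$ are elliptical, with the same mean and proportional covariance matrices.

**Proof:** The equivalence of (A), (B) and (C) was shown in Chap. 2. In case (i), $\psi_2^*=c\psi_1^*$. In case (ii), both conjugates are, near $\mu$, strictly increasing functions of $(u-\mu)^TV_1^{-1}(u-\mu)$. So each case implies (C).

Conversely, assume (C). The statements (C), (i) and (ii) are invariant under a common invertible affine map, so we take $\mu=0$ and $V_1=I$. By Proposition 1, $V_2$ is a multiple of $I$. If $b^1$ is elliptical, then $\psi_2^*$ is radial near $0$, and (ii) holds.

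Suppose $b^1$ is not elliptical. Then there is a plane through $0$ on which $\psi_1$ is not radial near $0$. The orthogonal projections of $b^1,b^2$ on this plane are admissible. Their cumulant functions are the restrictions of $\psi_1,\psi_2$, and still satisfy (4).

The first projection is not elliptical. By (4), each small level curve of $J_1$ is carried by a dilation into a level curve of $J_2$. If the latter were circles about $0$, the former would be too. So the second projection is not elliptical either.

By Theorem 1 there is a direction $\theta$ in the plane for which both projections have simple paths. By (4) these paths have common branches, hence the same surface $S$, and their maps in (5) satisfy

$$\varphi^{(2)}\big(c(t\theta)\,t\big)=\varphi^{(1)}(t)$$

for small $t$. Both maps are Möbius transformations. Hence so is

$$t\mapsto t\,h'(J_1(t\theta))=h'(0)\,t+O(t^3).$$

A Möbius transformation which fixes $0$ and has no quadratic term is linear. Therefore $h'$ equals a constant $c$ near $0$.

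Returning to $R^m$, (4) now gives $\psi_2(cy)=c\psi_1(y)$ near the origin. By analyticity and Lemma 1(a), the identity extends along every ray. This is (i). □

**Corollary 1:** Let $m\ge2$, let $b^1,b^2$ be admissible, and let $b^1$ be non-elliptical. If (B) holds, then $\Pi_2=c\,\Pi_1$ everywhere, for a constant $c>0$. If in addition some component has the same variance under both laws, the laws are equal.

**Proof:** Case (i) holds, and it gives $\Pi_2=c\,\Pi_1$ and $V_2=V_1/c$. □

Thus, although (B) allows a different retuning for every problem, the single rule $p'=p/c$ serves for all of them.

**Example 1:** (Poisson and Gamma variates.) Let $m\ge2$ and let $b^1$ have independent Poisson components with means $\lambda_i$. The admissible laws satisfying (B) are exactly those of $N/c$, $c>0$, where the $N_i$ are independent Poisson with means $c\lambda_i$. For independent Gamma components with rates $\lambda_i$ and shapes $r_i$, they are the independent Gamma laws with parameters $c\lambda_i,cr_i$. In both cases the independence of the components of $b^2$ is part of the conclusion.

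**Example 2:** (Uniform distribution on a box, $m\ge2$.) This law is not elliptical, so an admissible $b^2$ satisfying (B) falls under (i). Its moment generating function is then entire. Along a coordinate axis, the moment generating function of $b^1$ has simple complex zeros. By (i), that of $b^2$ has zeros of order $c$. So $c$ is an integer, and $b^2$ is distributed as the average of $c$ independent copies of $b^1$.

**Remark 1:** The mean-variance approximation $\hat P_E$ is the entropic penalty of the law $N(\mu,V)$. Let $b$ be admissible and $m\ge2$. If $b$ is elliptical, retuning makes the approximate program reproduce every solution of small penalty, in every convex program. If it is not, then for each $p$ and almost every $\theta>0$ in $p\operatorname{dom}\psi$, no penalty parameter reproduces the solution (3).

**Remark 2:** The condition $m\ge2$ is needed. For $m=1$, any two laws with the same mean satisfy $\Pi_2=h\circ\Pi_1$ at small penalties, with $h$ continuously differentiable and $h'>0$. Property (A) then follows as in Proposition 2.

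## CHAPTER 5 - BEYOND ADMISSIBLE DISTRIBUTIONS

We show finally that Theorem 2 fails if $\psi$ is only assumed finite near the origin. Let $m=2$, $\beta=1/8$, $e_1=(1,0)$, and put

$$w(u)=\sqrt{1+|u|^2}-\beta u_1,\qquad W_\epsilon=w+\frac{\epsilon}{1+w}.$$

**Theorem 3:** For every sufficiently small $\epsilon\ge0$ there is a random vector $b^\epsilon\in R^2$, with a positive density and with $\psi$ finite near $0$, whose Cramér transform is $W_\epsilon-\min W_\epsilon$. For $\epsilon>0$ the pair $b^0,b^\epsilon$ satisfies (C), and satisfies (A) with no restriction on the penalty. It satisfies neither (i) nor (ii).

**Proof:** Write $s=(1-z^Tz)^{1/2}$. We start from the Normal Inverse Gaussian formula (see [3]):

$$\int_{R^2}e^{z^Tx}f_0(x)\,dx=e^{-s},\qquad f_0(x)=\frac{(1+R)e^{-R}}{2\pi R^3},\quad R=\sqrt{1+|x|^2},\tag{13}$$

valid for $|\operatorname{Re}z|<1$. We compute $W_\epsilon^*$ as a perturbation of $-s$, and then check that the perturbed density stays positive.

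*Step 1: the conjugate.* Put $k=1-\beta^2$, and consider the equations

$$(1-v)D=1-q-k\eta v^2,\qquad v\,\big[D^2+2\eta(1-q)-k\eta^2v^2\big]^{1/2}=q\tag{14}$$

in the unknowns $v,D$. At $\eta=0$ they have the solution $(v,D)=(q,1)$, with Jacobian determinant $-1$. So there is $\eta_0>0$ such that this solution continues holomorphically to $|\eta|<\eta_0$, $|q|<3$. The function

$$H(\eta,q)=\frac{q-vD}{\eta}-2v+v^2$$

is holomorphic there as well. We claim that, for small real $y$ and small $\epsilon$,

$$W_\epsilon^*(y)=-s+\epsilon H(\epsilon r,rs),\qquad z=y+\beta e_1,\quad r=\frac1{1+s-\beta z_1}.\tag{15}$$

To see this, let $y=\nabla W_\epsilon(u)$ and put

$$U=\sqrt{1+|u|^2},\qquad v=\frac1{1+w},\qquad \kappa=-\epsilon v^2,\qquad T=\frac{1+\kappa}{U}.$$

Then $Tu=z+\kappa\beta e_1$. It follows that

$$Tw=1-\beta z_1+k\kappa,\qquad T^2=s^2+2\kappa(1-\beta z_1)+k\kappa^2 .$$

These are the equations (14), with $D=rT/v$, $\eta=\epsilon r$ and $q=rs$. As $\epsilon\to0$ the pair $(v,D)$ approaches $(q,1)$, so it is the solution chosen above. Finally,

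$$W_\epsilon^*(y)=y^Tu-W_\epsilon(u)=-T-\epsilon(2v-v^2),$$

which is (15).

*Step 2: positivity.* Regard $z_1$ and $s$ as independent complex variables, and put

$$F(z_1,s)=e^{-s}\big(e^{\epsilon H(\epsilon r,rs)}-1\big).$$

On the set $\Omega=\{\operatorname{Re}s\ge0,\ |z_1|\le3+|s|\}$ we have $|\beta z_1|\le|1+s|/2$. Hence $|r|\le2$ and $|rs|\le2$. For small $\epsilon$, therefore, $F$ is holomorphic near $\Omega$, and

$$|F|+|\partial F/\partial s|\le C\epsilon\, e^{-\operatorname{Re}s}\quad\text{on }\Omega.\tag{16}$$

Here and below $C$ denotes constants independent of $\epsilon$ and $x$. Define

$$f_1(x)=\frac1{4\pi^2}\int_{R^2}e^{-i\xi^Tx}\,F\big(i\xi_1,\sqrt{1+|\xi|^2}\,\big)\,d\xi .$$

This function is real, since $F$ commutes with complex conjugation.

Write $x=|x|n$ with $|n|=1$, and use coordinates $z=\zeta n+i\omega n^\perp$ with $\omega$ real. The integration is over imaginary $\zeta$, and $s^2=1+\omega^2-\zeta^2$. The principal root $s$ is holomorphic in the strip $0\le\operatorname{Re}\zeta\le2$, apart from the real cut $\sqrt{1+\omega^2}\le\zeta\le2$. In this strip

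$$|z|^2=\operatorname{Re}(s^2)-1+2(\operatorname{Re}\zeta)^2\le(\operatorname{Re}s)^2+7 .$$

So $(z_1,s)\in\Omega$ and $\operatorname{Re}s\ge|z|-3$.

By (16) we may move the $\zeta$-contour to $\operatorname{Re}\zeta=2$, going around the cut. The vertical line contributes at most $C\epsilon e^{-2|x|}$. On the two sides of the cut we have $|z_1|\le3$ and $s=\pm i\sigma$, where $\sigma=(\zeta^2-1-\omega^2)^{1/2}$. By (16), the jump of $F$ is at most $C\epsilon\sigma$. Since $\int\sigma\,d\omega=\frac\pi2(\zeta^2-1)$, we obtain

$$|f_1(x)|\le C\epsilon\Big(e^{-2|x|}+\int_1^2(\zeta^2-1)e^{-\zeta|x|}d\zeta\Big)\le \frac{C\epsilon\, e^{-|x|}}{(1+|x|)^2}\le C\epsilon f_0(x).$$

For small $\epsilon$, then, $\frac12f_0\le f_0+f_1\le\frac32f_0$.

*Step 3: conclusion.* By (13), Fourier inversion and analytic continuation, the Laplace transform of $f_0+f_1$ is $\exp(-s+\epsilon H(\epsilon r,rs))$ for $|\operatorname{Re}z|<1$. Let $b^\epsilon$ have density proportional to $e^{\beta x_1}(f_0+f_1)$. By (15), its cumulant function equals $W_\epsilon^*-W_\epsilon^*(0)$ near $0$.

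For small $\epsilon$ the function $W_\epsilon$ has positive definite Hessian, and $W_\epsilon-w$ is bounded. So $W_\epsilon^*$, like the cumulant function, is closed and convex, analytic in the disc $|y+\beta e_1|<1$, and infinite outside its closure. The equality therefore holds everywhere. Taking conjugates gives the asserted Cramér transform.

Now $W_\epsilon$ is a smooth function of $W_0=w$ with positive derivative, and both are finite on all of $R^2$. So (C) holds, and the proof of Proposition 2 applies at every level of the penalty.

The cumulant function of an elliptical law has a domain symmetric about $0$, so (ii) fails. In (i), the common disc would force $c=1$. This is impossible, because $W_\epsilon-W_0$ is not constant. □

**Remark 3:** For $b^0$ we have $\nabla\psi=z/s$, so admissibility fails only through a square root. The example shows that some global hypothesis is needed in Theorem 2, although (C) is a local identity. We have not settled the case in which only one of the two vectors is assumed admissible.
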